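\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}
\newcommand{\ninf}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator{\clip}{clip}

\title{Adaptive Sample Complexity of Stable Discounted MDPs:\\ A Leading Term Sublinear in the Number of States}
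\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many generative-model samples are needed to estimate the optimal Q-function of a $\gamma$-discounted Markov decision process to sup-norm error $\epsilon$. The known rate is $\widetilde O(|S||A|H(1-\gamma)^{-2}\epsilon^{-2})$, where $H$ is the span of the optimal value function. We show that its factor $|S|$ is not optimal for stable systems. Our bound involves a stability time $\tau$, which is at most $(1-\gamma)^{-1}$ in every MDP and at most $2\tmix$ under uniform mixing. A model-free algorithm that samples adaptively estimates every entry of the Q-function from
\[
\widetilde O\left(\frac{|S|^{1-c/(\tau\log|A|)}|A|H}{(1-\gamma)^2\epsilon^2}+\frac{|S||A|H\tau^2}{\epsilon^2}+|S||A|\tau^2\right)
\]
samples, where $c>0$ is universal. No action gap is assumed. A lower bound shows that the saving in the exponent has the right order. We also prove that nonadaptive Q-estimation and adaptive policy learning both need the full factor $|S|$. Thus, in stable MDPs, estimating the entire Q-function is polynomially cheaper than learning a policy of the same accuracy.
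\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often applied to operational systems that can be simulated but are hard to write down. The simulator serves two purposes. One is to find a good policy. The other is to measure the best attainable performance from each state and decision, which is the optimal Q-function $q^*$. This paper concerns the simulation effort needed for the second purpose in a finite discounted Markov decision process (MDP).

Many such systems are stable: they forget their initial state long before the effective horizon $(1-\gamma)^{-1}$ has elapsed. Wang, Blanchet and Glynn \cite{WBG} quantify one benefit of stability. Their main theorem and its corollary show that variance-reduced Q-learning estimates $q^*$ to sup-norm error $\epsilon$, with probability at least $1-\delta$, from
\begin{equation}\label{eq:wbg}
C|S||A|\left(\frac{H}{(1-\gamma)^2\epsilon^2}+\frac{l_\epsilon}{(1-\gamma)^3}\right)\log\frac{8|S||A|l_\epsilon}{(1-\gamma)\delta},
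\qquad l_\epsilon:=\ceil{\log_2\frac1{(1-\gamma)\epsilon}},
\end{equation}
samples, where $H=\spn{v^*}$. Policy learning has the same leading term. They prove a matching lower bound over uniformly mixing MDPs with two states and two actions. Related work sharpens the logarithms and the lower-order terms \cite{ZCplug,ZCbracket,ZCsharp,MF}, but all of these guarantees are proportional to $|S||A|$.

We show that the dependence on $|S|$ can be improved. In a stable MDP, $q^*$ is the sum of a bounded table and a constant of order $(1-\gamma)^{-1}$. The table can be learned at a horizon-free rate \cite{WBG}, so the factor $(1-\gamma)^{-2}$ pays for a single number. That number is a maximum over exponentially many policies, all of which may be nearly tied. Hence it cannot be obtained by evaluating a policy learned at lower accuracy. Our algorithm first learns a coarse table. It then continues the same iteration without storing the iterates, and samples their increments only at states reached by a recursive simulation.

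\paragraph{Main results and implications.}
Table~\ref{tab} compares the rates under uniform mixing.
\begin{enumerate}
\item \emph{Q-function estimation in the sup norm.} Corollary~\ref{cor:main} applies to every discounted MDP with $|A|\ge2$ and, up to a universal constant, never exceeds \eqref{eq:wbg}. It reduces the coefficient of $\epsilon^{-2}$ by a factor of order
\[
\min\left\{|S|^{c/(\tau\log|A|)},\ ((1-\gamma)\tau)^{-2}\right\},
\]
and replaces $(1-\gamma)^{-3}$ by $\tau^2$ in the remaining term. The algorithm stores $O(|S||A|)$ numbers and runs in time linear in its sample size.
\item \emph{The exponent of $|S|$.} Under uniform mixing the optimal exponent is $1-\Theta(1/(\tmix\log|A|))$. If the transitions contract spans by a fixed factor $\beta\in[1/2,1)$, it is $1-(2+o(1))\log(1/\beta)/\log|A|$ as $|A|\to\infty$. If the transition probabilities are $O(1/|S|)$, the horizon-dependent term depends on $|S|$ only through logarithms.
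\item \emph{Adaptivity and policy learning.} Every nonadaptive estimator needs the full factor $|S|$. This covers synchronous Q-learning and the plug-in method, so no sharper analysis of them can give our rate. Every policy learner also needs the full factor, so the policy half of the theorem in \cite{WBG} admits no such improvement.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Learning objective & Upper bound & Lower bound (Theorem~\ref{thm:lb})\\
\midrule
Q-estimation, nonadaptive & $|S||A|\tmix$ \ \cite{WBG} & $|S||A|\tmix$\\
Q-estimation, adaptive & $|S|^{1-c/(\tmix\log|A|)}|A|\tmix$ \ (Cor.~\ref{cor:main}) & $|S|^{1-C/(\tmix\log|A|)}|A|\tmix$\\
Policy learning, adaptive & $|S||A|\tmix$ \ \cite{WBG} & $|S||A|\tmix$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $(1-\gamma)^{-2}\epsilon^{-2}$ in the sample complexity when every policy mixes within time $\tmix$. Constants and logarithms are omitted.}
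\label{tab}
\end{table}

The saving in the first item is large only when $\tau\log|A|\ll\log|S|$ and $\tau\ll(1-\gamma)^{-1}$. The lower bound shows that both conditions are necessary in the worst case. We have not optimized numerical constants.

\subsection{Literature Review}

\paragraph{Discounted tabular RL.}
Without stability, the minimax rate is $\widetilde\Theta(|S||A|(1-\gamma)^{-3}\epsilon^{-2})$ \cite{Azar,Sidford,Li}. Wainwright \cite{Wai} attains it by recentering Q-learning. Jin, Karmarkar, Sidford and Wang \cite{JKSW} shorten the burn-in by clipping the increments of value iteration and estimating each increment separately. We use all three devices.

\paragraph{Stability and average-reward RL.}
Zurek and Chen prove span-based rates for plug-in methods \cite{ZCspan,ZCplug}, most recently with sharp logarithms for nonadaptive sampling \cite{ZCbracket}. Optimal model-free policy learning is treated in \cite{ZCsharp,MF}, and lower bounds for policy learning in \cite{JS,WWY}. Relative Q-functions can be estimated at a rate cubic in a stability parameter \cite{WBG,CWCS,ZCsharp}. The short-horizon subproblem in our epochs is the discounted counterpart of the $\lambda$-targeting of Chen, Wang, Chen and Si \cite{CWCS}. Our reward interpolation and variance computation are adapted from \cite{WBG}.

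\paragraph{Adaptive sampling and local planning.}
Instance-dependent guarantees exploit small variances or large action gaps \cite{Kham,AMP}. Our improvement needs neither. Sparse sampling \cite{KMN} estimates the value of one state at a cost independent of $|S|$; see also \cite{Grill,One}. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} make this cost polynomial in $1/\epsilon$, with an exponent that grows with the horizon, through a full-history recursive form of multilevel Monte Carlo \cite{Giles}. Our recursive sampler belongs to that family. Its depth is governed by $\tau$, and we use it only to improve a stored table by a factor independent of $\epsilon$. This preserves the rate $\epsilon^{-2}$ and gives a guarantee for all entries. In linear contextual bandits, Kong, Valiant and Brunskill \cite{KVB} showed that the optimal value can be easier to estimate than a good policy.

\section{Markov Decision Processes and Stability}

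Consider an MDP $(S,A,r,P,\gamma)$ with finite $S$ and $A$, where $|A|\ge2$. The reward $r:S\times A\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. A query $(s,a)$ to the generative model returns an independent sample from $P_{s,a}$. An algorithm is \emph{nonadaptive} if its queries do not depend on the returned samples.

Write $P_{s,a}[h]=\sum_{s'}P_{s,a}(s')h(s')$, and let $Ph$ be the resulting function of $(s,a)$. Let $\Pi$ be the set of maps $\pi:S\to A$, with $P_\pi(s,\cdot)=P_{s,\pi(s)}$ and $y_\pi(s)=y(s,\pi(s))$ for $y\in\R^{S\times A}$. Then
\[
v^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad v^*=\max_{\pi\in\Pi} v^\pi,\qquad q^*=r+\gamma Pv^*.
\]
The gap $g(s,a):=v^*(s)-q^*(s,a)$ is nonnegative and vanishes along an optimal policy \cite{Put}. We write $\spn h=\max h-\min h$ and $H=\spn{v^*}$. Inequalities between functions hold entrywise. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between appearances.

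\begin{definition}[Stability time]
A number $\tau\in[1,(1-\gamma)^{-1}]$ is a \emph{stability time} of the MDP if
\begin{equation}\label{eq:tau}
\spn{(I-\gamma P_\pi)^{-1}h}\le\tau\spn h\qquad\text{for all }\pi\in\Pi,\ h\in\R^S.
\end{equation}
\end{definition}

Stochastic matrices do not increase spans, so $(1-\gamma)^{-1}$ is always a stability time. Suppose the MDP is \emph{uniformly mixing}: for each $\pi$, every row of $P_\pi^{\tmix}$ is within total variation $1/4$ of the stationary law of $P_\pi$. Then $P_\pi^{\tmix}$ contracts spans by a factor $1/2$. Summing the Neumann series shows that $\min\{2\tmix,(1-\gamma)^{-1}\}$ is a stability time. In all cases, applying \eqref{eq:tau} to an optimal policy gives $H\le\tau$.

\section{Adaptive Variance Reduction for Stable MDPs}

We first describe an epoch in general terms and then give two implementations of it.

\subsection{The Structure of an Epoch}

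Fix a reference state $s_0$. A \emph{schedule} consists of $\theta\in[0,\gamma]$, $\rho,\eta\in(0,1)$ and an integer $J\ge1$. We put $\Gamma:=(1-\theta)/(1-\gamma)\ge1$. The \emph{standard schedule} is
\begin{equation}\label{eq:standard}
\theta=\gamma\Big(1-\frac1{8\tau}\Big),\quad \rho=\frac12,\quad \eta=2^{-8},\quad J=\ceil{40\tau},
\qquad\text{so that}\quad \frac1{8\tau}\le1-\theta\le\frac9{8\tau}.
\end{equation}
Let $\clip_d$ denote projection onto $[-d,d]$. An epoch receives an anchor $u\in\R^S$ and a radius $\Delta>0$, and sets $R=4\Delta/\rho$, $d=(1-\theta)R$ and $x_0=0$. For $0\le j<J$, define
\begin{equation}\label{eq:Y}
Y_j(s,a)=r(s,a)+\gamma P_{s,a}[u]-u(s)+\theta P_{s,a}[x_j]-x_j(s),\qquad x_{j+1}=x_j+f_j,
\end{equation}
where $f_j(s)$ approximates $\clip_d(\max_aY_j(s,a))$. The epoch returns the radius $\rho\Delta$ and the anchor
\begin{equation}\label{eq:update}
u^+=u+x_J+(\Gamma-1)\hat x,
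\end{equation}
where the scalar $\hat x$ approximates $x_J(s_0)$. The inner loop is clipped value iteration with the smaller discount factor $\theta$. The last term in \eqref{eq:update} is a constant extrapolation, as in the classical bounds of \cite[Section 6.6]{Put}.

Below, $L\ge1$ is a confidence parameter.

\subsection{Stored Epochs}

A stored epoch uses the standard schedule and keeps its functions in memory. Let
\[
n(\Delta)=\ceil{2^{22}L\tau^2(1+H/\Delta^2)},\qquad m=\ceil{2JL/\eta^2}.
\]
For each $(s,a)$, let $\widetilde P_{s,a}[u]$ be the average of $u$ over $n(\Delta)$ fresh samples. Once $f_i$ has been computed, let $\widehat P^i_{s,a}[f_i]$ be its average over $m$ fresh samples. The epoch uses $\hat x=x_J(s_0)$ and
\begin{equation}\label{eq:stored}
f_j(s)=\clip_d\Big(\max_a\Big\{r(s,a)+\gamma\widetilde P_{s,a}[u]-u(s)+\theta\sum_{i<j}\widehat P^i_{s,a}[f_i]-x_j(s)\Big\}\Big).
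\end{equation}

\subsection{Recursive Epochs}\label{sec:rec}

We now run $k$ further epochs from a stored anchor $u^\circ$ with radius $\Delta$. Number their steps consecutively by $0\le i<kJ$. Step $i$ belongs to epoch $\ell(i)=\lfloor i/J\rfloor$ and has clipping level $d_i=4(1-\theta)\rho^{\ell(i)-1}\Delta$. By \eqref{eq:update}, the anchor of epoch $\ell$ is
\begin{equation}\label{eq:anchor}
u_\ell=u^\circ+\sum_{i<\ell J}f_i+b_\ell,\qquad b_0=0,\quad b_{\ell+1}=b_\ell+(\Gamma-1)\hat x_\ell.
\end{equation}
Put $\omega_{ij}=\theta$ if $\ell(j)=\ell(i)$, and $\omega_{ij}=\gamma$ otherwise. Then \eqref{eq:Y} becomes
\begin{equation}\label{eq:Yglobal}
Y_i(s,a)=r(s,a)-u^\circ(s)-(1-\gamma)b_{\ell(i)}+\gamma P_{s,a}[u^\circ]+\sum_{j<i}\big(\omega_{ij}P_{s,a}[f_j]-f_j(s)\big).
\end{equation}

Only $u^\circ$ and the scalars $b_\ell$ are stored. Each $f_i$ is the mean of a randomized procedure $F_i$. Set
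\[
K=\ceil{2/\rho^2},\quad M=\ceil{10\eta^{-2}\log(2|A|)},\quad n^\circ=\ceil{(H+\Delta)^2/d_0^2},\quad m'=\ceil{2J(1-\theta)^2L/\eta^2}.
\]
A call to $F_i(s)$ forms, for each $a$, an estimate $\widehat Y_i(s,a)$ of \eqref{eq:Yglobal} by making two replacements:
\begin{itemize}
\item $P_{s,a}[u^\circ]$ is replaced by the average of $MK^in^\circ$ copies of $u^\circ(S')$;
\item the $j$th summand is replaced by the average of $MK^{i-j}$ copies of $\omega_{ij}F_j(S')-F_j(s)$.
\end{itemize}
Every copy uses a fresh sample $S'\sim P_{s,a}$ and fresh recursive calls. The call returns $\clip_{d_i}(\max_a\widehat Y_i(s,a))$. We \emph{define}
\[
f_i(s):=\E F_i(s),
\]
where the expectation is over the samples drawn within the call, with $u^\circ$ and $b_0,\dots,b_{\ell(i)}$ held fixed. The sampling is adaptive because the recursion makes queries at the sampled states $S'$.

\begin{algorithm}[htb]
\caption{Adaptive variance-reduced Q-estimation}\label{alg}
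\textbf{Input:} integers $l,k\ge0$, the numbers $\tau,H,L$, and the standard schedule\;
Run $l$ stored epochs from the anchor $0$ and radius $2\tau$, obtaining $u^\circ$ and $\Delta=2^{1-l}\tau$\;
Set $b_0=0$\;
\For{$0\le\ell<k$}{
For each step $i$ of epoch $\ell$, average $m'$ independent calls to $F_i(s_0)$\;
Let $\hat x_\ell$ be the sum of these $J$ averages, and set $b_{\ell+1}=b_\ell+(\Gamma-1)\hat x_\ell$\;}
Compute $\widetilde P_{s,a}[u^\circ]$ from $n(\Delta)$ fresh samples for each $(s,a)$\;
\KwRet{$\hat q(s,a)=r(s,a)+\gamma(\widetilde P_{s,a}[u^\circ]+b_k)$}
\end{algorithm}

\subsection{Error Bounds and Sample Complexities}

\begin{theorem}[Q-estimation error and sampling cost]\label{thm:main}
Let $\tau$ be a stability time. Fix integers $l,k\ge0$ and $\delta\in(0,1)$, and put $\Delta=2^{1-l}\tau$ and $L=\log(8|S||A|(l+k+1)/\delta)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
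\begin{equation}\label{eq:error}
\spn{\hat q-q^*}\le3\Delta,\qquad
\ninf{\hat q-q^*}\le\Delta\left(33+\frac{6\cdot2^{-k}}{(1-\gamma)\tau}\right).
\end{equation}
For a universal constant $C_0\ge2$, the number of samples is at most
\begin{equation}\label{eq:cost}
C_0L\tau^2\left[|S||A|\,l+\left(|S||A|+|A|^{C_0\tau k}\right)\left(1+\frac H{\Delta^2}\right)\right].
\end{equation}
The algorithm stores $O(|S||A|+k\tau)$ numbers and performs $O(1)$ arithmetic operations per sample.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. Each recursive epoch halves the part of the error bound that involves the horizon. The cost keeps the same order as long as $|A|^{C_0\tau k}\le|S|$. This leads to the following guarantee.

\begin{corollary}[Sample complexity]\label{cor:main}
There are universal constants $c,C>0$ with the following property. Let $\tau$ be a stability time, $\epsilon\in(0,(1-\gamma)^{-1})$, $\delta\in(0,1)$ and $\alpha=c/(\tau\log|A|)$. For suitable $l$ and $k$, Algorithm~\ref{alg} satisfies $\ninf{\hat q-q^*}\le\epsilon$ with probability at least $1-\delta$. It stores $O(|S||A|)$ numbers and uses at most
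\begin{equation}\label{eq:main}
C|A|\left(\frac{|S|^{1-\alpha}H}{(1-\gamma)^2\epsilon^2}+\frac{|S|H\tau^2}{\epsilon^2}+|S|\tau^2l_\epsilon\right)\log\frac{8|S||A|l_\epsilon}{\delta}
\end{equation}
samples.
\end{corollary}

\begin{remark}
The algorithm takes $\tau$ and $H$ as inputs. The proofs remain valid when $H$ is replaced throughout by any upper bound that is at most $\tau$. In particular, a known bound on $\tmix$ supplies both inputs.
\end{remark}

\begin{remark}
Under uniform mixing, the long-run average reward of $\pi$ is the stationary mean of $(1-\gamma)v^\pi$. Hence $(1-\gamma)v^*(s_0)$ is within $2\tmix(1-\gamma)$ of the optimal average reward. For $\varepsilon\in(0,1)$, take $1-\gamma=\varepsilon/(4\tmix)$ and $\epsilon=\tau=2\tmix$. The corollary then estimates the optimal average reward to accuracy $\varepsilon$ from $\widetilde O(|S|^{1-\alpha}|A|\tmix\varepsilon^{-2}+|S||A|\tmix^2)$ samples.
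\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $k=\lfloor\log|S|/(C_0\tau\log|A|)\rfloor$ and $c=(\log4)/C_0$. Then
\[
|A|^{C_0\tau k}\le|S|,\qquad k\tau\le\log|S|,\qquad 4^{-k}\le4|S|^{-\alpha}.
\]
Let $l\ge0$ be the smallest integer for which the sup-norm bound in \eqref{eq:error} is at most $\epsilon$. That bound is at most $78\cdot2^{-l}/(1-\gamma)$, so $l\le l_\epsilon+7$ and $L\le C\log(8|S||A|l_\epsilon/\delta)$. If $l=0$, then $H/\Delta^2\le1$. Otherwise, minimality of $l$ gives
\[
\frac{\tau^2}{\Delta^2}\le\frac4{\epsilon^2}\left(33\tau+\frac{6\cdot2^{-k}}{1-\gamma}\right)^2\le\frac C{\epsilon^2}\left(\tau^2+\frac{|S|^{-\alpha}}{(1-\gamma)^2}\right).
\]
Substitution in \eqref{eq:cost} proves \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first give deterministic conditions under which an epoch reduces the error. We then verify them for each implementation. Clipping allows every increment to carry an error that is a \emph{constant} fraction of its clipping level. As a result, the growth factor per step of the recursion depends on neither $|S|$ nor $\tau$.

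We use the inequalities of Hoeffding and Bernstein in the following forms. Each holds with probability at least $1-2e^{-L}$.
\begin{itemize}
\item If the increments of a martingale started at zero lie in predictable intervals of deterministic lengths $w_i$, then all its partial sums have absolute value at most $(L\sum_iw_i^2/2)^{1/2}$.
\item A sum of independent centered variables, each bounded by $w$ in absolute value and with total variance at most $v$, has absolute value at most $\sqrt{2vL}+2wL/3$.
\end{itemize}

\subsection{The Short-Horizon Problem}

For $\theta\in[0,\gamma]$ and $y\in\R^{S\times A}$, let $W(y)$ be the optimal value function for reward $y-g$, kernel $P$ and discount factor $\theta$. With $G_\pi:=(I-\theta P_\pi)^{-1}$, this means
\[
W(y)=\max_{\pi\in\Pi}G_\pi(y_\pi-g_\pi).
\]
A policy that attains the maximum at every state is called optimal for $y$. Such a policy exists. The matrix $(1-\theta)G_\pi$ is stochastic.

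\begin{lemma}\label{lem:W}
For every $y\in\R^{S\times A}$, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\min y\le(1-\theta)W(y)\le\max y$. If $\pi$ is optimal for $y$, then $(1-\theta)G_\pi g_\pi\le\spn y$.
\item $\spn{W(y)}\le2\tau\spn y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $W(y)$ hold because $g\ge0$ and some policy has $g_\pi=0$. The rest of (i) follows from $G_\pi g_\pi=G_\pi y_\pi-W(y)$.

For (ii), the identity $G_\pi h=(I-\gamma P_\pi)^{-1}(h-(\gamma-\theta)P_\pi G_\pi h)$ and \eqref{eq:tau} give
\[
\spn{G_\pi h}\le\tau\Big(1+\frac{\gamma-\theta}{1-\theta}\Big)\spn h\le2\tau\spn h.
\]
We now interpolate the reward as in \cite{WBG}. The set of $t\in[0,1]$ for which a given policy is optimal for $ty$ is defined by affine inequalities, so it is a closed interval or empty. Hence there are $0=t_0<\dots<t_N=1$ and policies $\pi_i$ that are optimal throughout $[t_{i-1},t_i]$. Since $W(0)=0$, we have $W(y)=\sum_i(t_i-t_{i-1})G_{\pi_i}y_{\pi_i}$. Taking spans proves (ii).
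\end{proof}

\subsection{Error Decay Over One Epoch}

Call a schedule \emph{admissible} if there is $\chi\ge0$ such that
\begin{equation}\label{eq:admissible}
\spn{W((\gamma-\theta)Ph)}\le\chi\spn h\ \ \text{for all }h\in\R^S,
\qquad \chi+\frac{8(\theta^J+2\eta)}{\rho}\le\rho.
\end{equation}
Admissibility implies $\eta\le1/16$. The standard schedule is admissible with $\chi=1/4$, by Lemma~\ref{lem:W}(ii) and $\theta^J\le e^{-5}<2^{-7}$.

For an anchor $u$, define
\[
c_u=u(s_0)-v^*(s_0),\qquad e_u=u-v^*-c_u,\qquad y_u=(\gamma-\theta)Pe_u.
\]
Call $u$ \emph{$\Delta$-accurate} if $\spn{e_u}\le\Delta$ and $|c_u|\le2\Gamma\Delta/\rho$. Since $e_u(s_0)=0$, this implies
\begin{equation}\label{eq:acc}
\ninf{u-v^*}\le(1+2\Gamma/\rho)\Delta.
\end{equation}

\begin{lemma}\label{lem:epoch}
Let the schedule be admissible and let $u$ be $\Delta$-accurate. Suppose that, for some $z\in\R^{S\times A}$,
\begin{enumerate}[label=\textnormal{(\alph*)}]
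\item $\ninf{W(y_u+z)-W(y_u)}\le\eta R$;
\item $|f_j(s)-\clip_d(\max_a(Y_j+z)(s,a))|\le\eta d$ for all $s$ and all $j<J$;
\item $|\hat x-x_J(s_0)|\le\eta R$.
\end{enumerate}
Then $u^+$ is $\rho\Delta$-accurate and $\ninf{x_J}\le2R$.
\end{lemma}

\begin{proof}
Define the $\theta$-contraction
\[
\cJ_z(x)(s)=\max_a\{r(s,a)+z(s,a)+\gamma P_{s,a}[u]-u(s)+\theta P_{s,a}[x]\}.
\]
The decomposition $u=v^*+c_u+e_u$ gives
\[
r(s,a)+\gamma P_{s,a}[u]-u(s)=-g(s,a)-(1-\gamma)c_u+\gamma P_{s,a}[e_u]-e_u(s).
\]
Substituting this and using the Bellman equation for $W$, we find that the fixed point of $\cJ_z$ is
\begin{equation}\label{eq:fixed}
\bar x_z=W(y_u+z)-e_u-c_u/\Gamma.
\end{equation}
Since $\min e_u\le0\le\max e_u$, Lemma~\ref{lem:W}(i) gives $\min e_u\le W(y_u)\le\max e_u$. Thus $\ninf{W(y_u)}\le\Delta$ and $\ninf{W(y_u)-e_u}\le\Delta$. By (a),
\[
\ninf{\bar x_z}\le\Delta+2\Delta/\rho+\eta R\le R.
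\]

Put $E_j=\ninf{x_j-\bar x_z}$, so that $E_0\le R$. Suppose $E_j\le R$. Then $d\ge(1-\theta)E_j$, and
\[
x_j+\clip_d(\cJ_z(x_j)-x_j)\le\max\{\cJ_z(x_j),\,x_j-d\}\le\bar x_z+\theta E_j.
\]
The lower bound $\bar x_z-\theta E_j$ follows in the same way. Since $\max_a(Y_j+z)=\cJ_z(x_j)-x_j$, condition (b) gives $E_{j+1}\le\theta E_j+\eta(1-\theta)R\le R$. By induction, $E_J\le(\theta^J+\eta)R$ and $\ninf{x_J}\le2R$.

Let $\bar x_0$ denote \eqref{eq:fixed} with $z=0$. By (a), $\ninf{x_J-\bar x_0}\le(\theta^J+2\eta)R$. Therefore \eqref{eq:admissible} yields
\[
\spn{u^+-v^*}=\spn{e_u+x_J}\le\spn{W(y_u)}+2(\theta^J+2\eta)R\le\rho\Delta.
\]
Finally, $c_{u^+}=c_u+x_J(s_0)+(\Gamma-1)\hat x$, while $c_u+\Gamma\bar x_0(s_0)=\Gamma W(y_u)(s_0)$. By (c) and \eqref{eq:admissible},
\[
|c_{u^+}|\le\Gamma\big(\Delta+(\theta^J+3\eta)R\big)\le2\Gamma\Delta.
\]
This is the bound required at radius $\rho\Delta$.
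\end{proof}

\subsection{Error Bound for Stored Epochs}

\begin{proposition}\label{prop:stored}
Let $u$ be a fixed $\Delta$-accurate anchor, with $\Delta\le2\tau$. With probability at least $1-6|S||A|e^{-L}$, a stored epoch returns a $\Delta/2$-accurate anchor.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:epoch} with $z=\gamma(\widetilde P-P)u$. Condition (c) is immediate.

For each $(s,a)$, the expression in braces in \eqref{eq:stored} differs from $(Y_j+z)(s,a)$ by $\theta\sum_{i<j}(\widehat P^i_{s,a}-P_{s,a})[f_i]$. These are partial sums of a martingale with at most $Jm$ increments, each in an interval of length $2d/m$. By Hoeffding's inequality, they are all at most $d\sqrt{2JL/m}\le\eta d$ in absolute value, except with probability $2e^{-L}$. Maximization and clipping are $1$-Lipschitz, so these bounds imply (b).

It remains to verify (a). Let $\sigma^2(s,a)$ be the variance of $v^*$ under $P_{s,a}$, and put $\lambda=\sqrt{L/n(\Delta)}$. Then
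\begin{equation}\label{eq:lambda}
\lambda\tau\le2^{-11},\qquad \lambda\tau\sqrt H\le2^{-11}\Delta.
\end{equation}
Apply Bernstein's inequality to $v^*$ and Hoeffding's inequality to $e_u$. Except with probability $4|S||A|e^{-L}$,
\begin{equation}\label{eq:z}
|z|\le2\lambda\sigma+\lambda^2H+\lambda\Delta.
\end{equation}
Since $2\sigma\le H\le\tau$ and $\Delta\le2\tau$, this gives $\ninf z\le1/4$. Also $\spn{y_u}\le\Delta/(8\tau)\le1/4$. Hence both $y_u$ and $y_u+z$ have span at most one. Let $\pi$ be optimal for either of them. Lemma~\ref{lem:W}(i) and \eqref{eq:standard} give $G_\pi g_\pi\le8\tau$ and $G_\pi1\le8\tau$.

Put $h=v^*-\min v^*$, which takes values in $[0,H]$. We have
\[
h(s)-P_{s,a}[h]=g(s,a)+r(s,a)-(1-\gamma)P_{s,a}[v^*]\le1+g(s,a).
\]
Multiplying by $h(s)+P_{s,a}[h]\in[0,2H]$ shows that
\[
\sigma^2(s,a)=P_{s,a}[h^2]-P_{s,a}[h]^2\le P_{s,a}[h^2]-h(s)^2+2H(1+g(s,a)).
\]
Moreover, $G_\pi(P_\pi-I)h^2=(1-\theta)G_\pi P_\pi h^2-h^2\le H^2$. Thus $G_\pi\sigma_\pi^2\le H^2+32H\tau\le33H\tau$. By Cauchy--Schwarz, $G_\pi\sigma_\pi\le\tau\sqrt{264H}$. Together with \eqref{eq:lambda}, \eqref{eq:z} and $\sqrt H\le\tau$, this gives
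\[
G_\pi|z_\pi|\le33\lambda\tau\sqrt H+8\tau\lambda^2H+8\tau\lambda\Delta\le42\cdot2^{-11}\Delta\le\Delta/32=\eta R.
\]
If $\pi$ is optimal for $y_u$ and $\pi'$ is optimal for $y_u+z$, then
\[
G_\pi z_\pi\le W(y_u+z)-W(y_u)\le G_{\pi'}z_{\pi'}.
\]
This proves (a).
\end{proof}

\subsection{Error and Cost of Recursive Epochs}

\begin{proposition}\label{prop:rec}
Let the schedule be admissible and let $u^\circ$ be a fixed $\Delta$-accurate anchor. After $k$ recursive epochs, with probability at least $1-2ke^{-L}$,
\begin{equation}\label{eq:rec}
\ninf{u^\circ+b_k-v^*}\le\frac{8\Delta}{\rho(1-\rho)}+\Big(1+\frac{2\Gamma}\rho\Big)\rho^k\Delta.
\end{equation}
Whether or not $u^\circ$ is accurate, these epochs use at most $m'n^\circ B^{kJ}$ samples, where $B=4K|A|M$.
\end{proposition}

\begin{proof}
\emph{Bias of the increments.} Fix $i$, $s$ and arbitrary values of $b_0,\dots,b_{\ell(i)}$. By the definition of the $f_j$, the estimate $\widehat Y_i(s,a)$ has mean exactly $Y_i(s,a)$. It is a sum of independent bounded terms. Indeed, $\spn{u^\circ}\le H+\Delta$, and clipping ensures that $|\omega_{ij}F_j(S')-F_j(s)|\le2d_j$. By Hoeffding's lemma, $\widehat Y_i(s,a)-Y_i(s,a)$ is sub-Gaussian with variance proxy at most
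\[
\frac{(H+\Delta)^2}{4MK^in^\circ}+\sum_{j<i}\frac{4d_j^2}{MK^{i-j}}\le\frac{d_i^2}{4M}+\frac{4d_i^2}M\sum_{j<i}2^{-(i-j)}\le\frac{5d_i^2}M.
\]
Here we used $d_j\le\rho^{-(i-j)}d_i$ and $K\ge2/\rho^2$. The maximal inequality for sub-Gaussian variables gives
\[
\Big|f_i(s)-\clip_{d_i}\big(\max_aY_i(s,a)\big)\Big|\le\E\max_a|\widehat Y_i(s,a)-Y_i(s,a)|\le d_i\sqrt{\frac{10\log(2|A|)}M}\le\eta d_i.
\]
Thus conditions (a) and (b) of Lemma~\ref{lem:epoch} hold with $z=0$ in every recursive epoch. They hold surely and at all states, including states that the algorithm never visits. No union bound over $S$ is needed.

\emph{The scalar estimates.} Condition on everything before epoch $\ell$, and let $R,d$ be the parameters of that epoch. Then $x_J(s_0)$ is deterministic and $\hat x_\ell$ is an unbiased estimate of it. This estimate is a sum of $Jm'$ independent terms, each in an interval of length $2d/m'$. Except with probability $2e^{-L}$, its error is at most $d\sqrt{2JL/m'}\le\eta R$, which is (c).

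Suppose (c) holds in all $k$ epochs. By Lemma~\ref{lem:epoch} and induction, $u_k$ is $\rho^k\Delta$-accurate. The same lemma and \eqref{eq:anchor} give
\[
\ninf{u_k-u^\circ-b_k}\le\sum_{\ell<k}8\rho^{\ell-1}\Delta\le\frac{8\Delta}{\rho(1-\rho)}.
\]
Combining this with \eqref{eq:acc} proves \eqref{eq:rec}.

\emph{Sampling cost.} The number $T_i\ge1$ of samples in a call to $F_i$ satisfies
\[
T_i=|A|M\Big(K^in^\circ+\sum_{j<i}K^{i-j}(1+2T_j)\Big).
\]
Hence $K^{-i}T_i\le|A|M(n^\circ+3\sum_{j<i}K^{-j}T_j)$. Induction gives $K^{-i}T_i\le|A|Mn^\circ(1+3|A|M)^i$, so $T_i\le|A|Mn^\circ B^i$. The total cost is $m'\sum_{i<kJ}T_i\le m'n^\circ B^{kJ}$.
\end{proof}

\subsection{The Final Estimator}

By $H\le\tau$ and \eqref{eq:standard}, the anchor $0$ is $2\tau$-accurate. Apply Proposition~\ref{prop:stored} to each stored epoch, conditionally on the past. Except with probability $6l|S||A|e^{-L}$, the anchor $u^\circ$ is $\Delta$-accurate. Except with further probability $2ke^{-L}$, Proposition~\ref{prop:rec} then gives
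\[
\ninf{u^\circ+b_k-v^*}\le32\Delta+5\Gamma2^{-k}\Delta\le\Delta\Big(32+\frac{6\cdot2^{-k}}{(1-\gamma)\tau}\Big).
\]
Except with further probability $2|S||A|e^{-L}$, the last batch satisfies $\|(\widetilde P-P)u^\circ\|_\infty\le\lambda(H+\Delta)\le\Delta$, by Hoeffding's inequality and \eqref{eq:lambda}. Since
\[
\hat q-q^*=\gamma(\widetilde P-P)u^\circ+\gamma P(u^\circ+b_k-v^*),
\]
both bounds in \eqref{eq:error} follow. The failure probabilities sum to at most $\delta$.

A stored epoch of radius $\Delta'$ uses at most $|S||A|(n(\Delta')+Jm)\le CL|S||A|\tau^2(1+H/\Delta'^2)$ samples. The radii decrease geometrically. Hence the stored epochs and the last batch together use at most $CL|S||A|\tau^2(l+1+H/\Delta^2)$ samples.

For the standard schedule, $m'\le CL$ and $d_0\ge\Delta/\tau$. Since $H\le\tau$, we have $n^\circ\le3\tau^3(1+H/\Delta^2)$. If $k\ge1$, then $\tau\le B^{kJ}$, and the recursive epochs use at most $CL\tau^2(1+H/\Delta^2)B^{2kJ}$ samples. As $B\le|A|^C$ and $J\le41\tau$, this proves \eqref{eq:cost}.

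A stored epoch keeps only running sums for each state-action pair. The recursion has depth at most $kJ$, and each call keeps $O(1)$ counters and running sums and one running maximum. Each sample starts at most two calls. This gives the bounds on memory and time, and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Sharper Rates Under Additional Structure}\label{sec:extra}

Corollary~\ref{cor:main} raises two questions. What is the constant in the exponent? When can the power of $|S|$ be removed from the horizon-dependent term? The next two theorems address these questions. Their proofs reuse Lemma~\ref{lem:epoch} and are deferred to the appendices.

\begin{theorem}[One-step span contraction]\label{thm:beta}
Let $0<\beta<\rho<1$, and suppose that $\gamma\|P_{s,a}-P_{s',a'}\|_{\mathrm{TV}}\le\beta$ for all $(s,a)$ and $(s',a')$. There is a constant $C'\ge2$, depending only on $\beta$ and $\rho$, such that the following holds with
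\[
\alpha=\frac{2\log(1/\rho)}{\log(C'|A|\log(2|A|))}.
\]
For $\epsilon\in(0,(1-\gamma)^{-1})$ and $\delta\in(0,1)$, one can estimate $q^*$ to sup-norm error $\epsilon$, with probability at least $1-\delta$, from at most
\begin{equation}\label{eq:beta}
C'|A|\left(\frac{|S|^{1-\alpha}}{(1-\gamma)^2\epsilon^2}+\frac{|S|}{\epsilon^2}+|S|l_\epsilon\right)\log\frac{8|S||A|l_\epsilon}{\delta}
\end{equation}
samples.
\end{theorem}

\begin{theorem}[Dominated transitions]\label{thm:kappa}
Let $\tau$ be a stability time. Suppose that a known function $\mu$ satisfies $P_{s,a}(s')\le\mu(s')$ for all $s,a,s'$, and put $\kappa=\sum_{s'}\mu(s')$. For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, one can estimate $q^*$ to sup-norm error $\epsilon$, with probability at least $1-\delta$, from
\[
\widetilde O\left(\frac{\kappa|A|\tau^6}{(1-\gamma)^2\epsilon^2}+\frac{|S||A|H\tau^2}{\epsilon^2}+|S||A|\tau^4\right)
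\]
samples. Here $\widetilde O$ hides a fixed power of $\log(8|S||A|/((1-\gamma)\epsilon\delta))$.
\end{theorem}

The basic example for Theorem~\ref{thm:kappa} is $P_{s,a}(s')\le\kappa/|S|$, which arises when a kernel with bounded density is discretized. For bounded $\kappa$ and $\tau$, the product $|S|(1-\gamma)^{-2}$ in \eqref{eq:wbg} becomes the sum $|S|+(1-\gamma)^{-2}$. We do not claim that the powers of $\tau$ in this theorem are optimal.

\section{Minimax Lower Bounds}

For $p\in(0,1)$, let $\cC(\gamma,p)$ be the class of $\gamma$-discounted MDPs on $S$ and $A$ for which some probability measure $\nu$ satisfies $P_{s,a}\ge p\nu$ for all $(s,a)$. Under any policy, the distance to stationarity after $t$ steps is at most $(1-p)^t$. Thus, with $p=2/\tmix$, every member is uniformly mixing within time $\tmix$. Every member also satisfies the hypothesis of Theorem~\ref{thm:beta} with $\beta=\gamma(1-p)$.

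\begin{theorem}[Lower bounds under uniform mixing]\label{thm:lb}
There is a universal constant $c>0$ with the following property. Let $|S|\ge3$, $|A|\ge2$, $1-\gamma\le p\le1/2$ and $0<\epsilon\le1/(1536p)$. Put
\[
\beta=\gamma(1-p),\qquad\bar\alpha=\frac{2\log(1/\beta)}{\log|A|}\le\frac{6p}{\log|A|}.
\]
Consider a possibly randomized algorithm that makes at most $N$ queries and succeeds with probability at least $3/4$ on every MDP in $\cC(\gamma,p)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If success means $\ninf{\hat q-q^*}\le\epsilon$, then
\[
N\ge c\left(\frac{|S|^{1-\bar\alpha}|A|}{p(1-\gamma)^2\epsilon^2}+\frac{|S||A|}{p^3\epsilon^2}\right).
\]
\item If the algorithm in \textnormal{(i)} is nonadaptive, then $N\ge c|S||A|/(p(1-\gamma)^2\epsilon^2)$.
\item If success means returning $\hat\pi\in\Pi$ with $\|v^*-v^{\hat\pi}\|_\infty\le\epsilon$, then $N\ge c|S||A|/(p(1-\gamma)^2\epsilon^2)$, even with adaptive sampling.
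\end{enumerate}
\end{theorem}

Let $4\le\tmix\le(1-\gamma)^{-1}$ and $\epsilon\le c\sqrt{\tmix}$. By part (i) and Corollary~\ref{cor:main}, the minimax complexity of sup-norm Q-estimation under uniform mixing is, up to logarithms,
\[
\frac{|S|^{1-\Theta(1/(\tmix\log|A|))}|A|\tmix}{(1-\gamma)^2\epsilon^2}+\frac{|S||A|\tmix^3}{\epsilon^2}.
\]
Next, fix $\beta\in[1/2,1)$ and a small $\epsilon$. Take $1-\gamma=1/|S|$ and $p=1-\beta/\gamma$, and let $|S|\to\infty$. Part (i) rules out \eqref{eq:beta} for any $\alpha>\bar\alpha$. Since $\rho$ may be arbitrarily close to $\beta$ in Theorem~\ref{thm:beta}, the supremum of attainable values of $\alpha$ is $(2+o(1))\log(1/\beta)/\log|A|$ as $|A|\to\infty$.

All three parts use one family. As in \cite{KMN,JOA}, a decision tree leads to states at which actions are hard to distinguish.

\begin{definition}[Hard MDP family]
Let $m=\lfloor(|S|-1)/2\rfloor\ge|S|/4$. Take a rooted tree with $m$ leaves and depth at most $D=\lceil\log_{|A|}m\rceil$, in which each internal node has between $2$ and $|A|$ children. Splitting the leaves as evenly as possible at each node gives such a tree, and it has at most $2m-1$ nodes. The states are these nodes, two states $s_+$ and $s_-$, and unused states if necessary. The reward is $1$ at $s_+$, $0$ at $s_-$, and $1/2$ elsewhere.

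Given numbers $\xi(s,a)\in[0,1/4]$ for the leaves $s$, define a kernel $P^0$ as follows.
\begin{itemize}
\item At an internal node, each action leads to a child, and each child is reached by some action.
\item At a leaf $s$, action $a$ leads to $s_\pm$ with probability $p(1/2\pm\xi(s,a))$, and otherwise stays at $s$.
\item All other states are absorbing.
\end{itemize}
For a probability measure $\nu$, the instance $\mathcal M_{\xi,\nu}\in\cC(\gamma,p)$ has kernel $P_{s,a}=(1-p)P^0_{s,a}+p\nu$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We compute the values, bound the information in a query, and then treat estimation and policy learning in turn.

\paragraph{Step 1: policy values.}
Let $w^\pi$ be the value of $\pi$ for reward $r-1/2$, kernel $P^0$ and discount factor $\beta$. Substitution in the policy evaluation equation verifies that
\begin{equation}\label{eq:lbvalue}
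v^\pi=\frac1{2(1-\gamma)}+w^\pi+\zeta\,\nu[w^\pi],\qquad \zeta:=\frac{\gamma p}{1-\gamma}\ge\frac p{2(1-\gamma)}.
\end{equation}
Hence a policy that maximizes $w^\pi$ at all states is optimal. We have $w^\pi(s_\pm)=\pm1/(2(1-\beta))$. At a leaf $s$, the evaluation equation gives
\[
w^\pi(s)=\Lambda\,\xi(s,\pi(s)),\qquad\Lambda:=\frac{\beta p}{(1-\beta)(1-\beta+\beta p)}\ge\frac1{24p}.
\]
The inequality uses $\beta\ge1/4$ and $1-\beta\le2p$. At an internal node, $w^\pi$ is $\beta$ times its value at the selected child.

\paragraph{Step 2: information in a query.}
Suppose two instances differ only in that $\xi(s,a)=0$ in the first and $\xi(s,a)=h\le1/4$ in the second. By convexity, the KL divergence from the first transition law at $(s,a)$ to the second is at most $-\frac p2\log(1-4h^2)\le3ph^2$. Let $\PP_0$ and $\PP_1$ be the laws of the algorithm's transcript in the two instances, and let $N(s,a)$ count the queries to $(s,a)$. The chain rule and Pinsker's inequality give
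\begin{equation}\label{eq:tv}
\|\PP_0-\PP_1\|_{\mathrm{TV}}\le\sqrt{\tfrac32\,ph^2\,\E_0N(s,a)}.
\end{equation}

\paragraph{Step 3: Q-function estimation.}
Let $\nu$ be the point mass at the root. Under $\xi=0$, some leaf-action pair satisfies $\E_0N(s,a)\le N/(m|A|)$. Change $\xi$ at this pair to
\[
h=\frac{3\epsilon}{\Lambda(1+\zeta\beta^D)}\le72p\epsilon\le\frac14.
\]
Action $a$ is optimal at $s$ in both instances. By \eqref{eq:lbvalue}, the change raises $q^*(s,a)$ by at least $\Lambda h(1+\zeta\beta^D)=3\epsilon$. The two success events are therefore disjoint, so the left side of \eqref{eq:tv} is at least $1/2$. Consequently,
\begin{equation}\label{eq:lbq}
N\ge\frac{m|A|}{6ph^2}\ge\frac{c|S||A|}{\epsilon^2}\left(\frac1{p^3}+\frac{\beta^{2D}}{p(1-\gamma)^2}\right).
\end{equation}
Since $\beta^{2D}\ge\beta^2m^{-\bar\alpha}\ge|S|^{-\bar\alpha}/16$, part (i) follows.

For a nonadaptive algorithm, the expected query counts are the same throughout the family. We may therefore select $(s,a)$ first and then let $\nu$ be the point mass at $s$. The same argument gives \eqref{eq:lbq} with $D$ replaced by zero. This proves (ii).

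\paragraph{Step 4: policy learning.}
Let $\nu$ be uniform on the leaves. Draw independent uniform actions $a_s$ for the leaves, and set
\[
\xi(s,a)=h\mathbf 1\{a=a_s\},\qquad h=\frac{8\epsilon}{\zeta\Lambda}\le384(1-\gamma)\epsilon\le\frac14.
\]
By \eqref{eq:lbvalue}, a policy loses at least $8\epsilon$ times the fraction of leaves where it does not select $a_s$. A successful policy is thus correct on at least $7/8$ of the leaves. The expected fraction of correct leaves is at least $21/32$.

Put $n=16N/m$. At most $1/16$ of the leaves receive more than $n$ queries. Fix a leaf $s$ and condition on the hidden actions at the other leaves. Stop the algorithm if it is about to exceed $n$ queries at $s$. Let $E_a$ be the event that it is not stopped and returns $\hat\pi(s)=a$. Write $\PP_a$ for the law of the stopped transcript when $a_s=a$, and $\PP_0$ for its law when $\xi(s,\cdot)=0$. The events $E_a$ are disjoint, so \eqref{eq:tv} and Jensen's inequality give
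\[
\frac1{|A|}\sum_a\PP_a(E_a)\le\frac1{|A|}+\sqrt{\frac{3ph^2n}{2|A|}}.
\]
Averaging over the other hidden actions and over $s$ yields
\[
\frac{21}{32}\le\frac1{16}+\frac12+\sqrt{\frac{3ph^2n}{2|A|}}.
\]
Hence $N\ge cm|A|/(ph^2)$, which proves (iii).
\end{proof}

\section{Conclusion}

Stability reduces the dependence of Q-estimation on the number of states, in addition to its dependence on the horizon. Under uniform mixing, the horizon-dependent term scales as $|S|^{1-\Theta(1/(\tmix\log|A|))}$. A model-free algorithm attains a saving of this order. The saving requires adaptive sampling and is not available for policy learning.

Three questions remain open here. The first is the exact exponent for a fixed number of actions. The second is the optimal dependence on $\tau$ under dominated transitions. The third is whether a model-free algorithm can attain \eqref{eq:main} without being given a stability time.

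\appendix

\section{Proof of Theorem~\ref{thm:beta}}

\begin{proof}
In this proof, constants may depend on $\beta$ and $\rho$. The hypothesis gives $\spn{\gamma Ph}\le\beta\spn h$. Hence $\tau=\min\{(1-\beta)^{-1},(1-\gamma)^{-1}\}$ is a stability time, and $H\le\tau\le C$. We use $\tau$ as the upper bound on $H$.

Run Algorithm~\ref{alg} with $L$ as in Theorem~\ref{thm:main}, but give the recursive epochs the schedule
\[
\theta=0,\qquad J=1,\qquad \eta=\rho(\rho-\beta)/16,
\]
with the value of $\rho$ from the theorem. By Lemma~\ref{lem:W}(i), this schedule is admissible with $\chi=\beta$. It has $\Gamma=(1-\gamma)^{-1}$. An anchor that is $\Delta$-accurate for the standard schedule has $|c_u|\le4\Delta/(1-\gamma)$, so it is $2\Delta$-accurate for the new one. We therefore start the recursive epochs at radius $2\Delta$.

Proposition~\ref{prop:rec} and the last step of Section~\ref{sec:proof} give, with probability at least $1-\delta$,
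\begin{equation}\label{eq:betaerr}
\ninf{\hat q-q^*}\le C\Delta\Big(1+\frac{\rho^k}{1-\gamma}\Big).
\end{equation}
The number of samples is at most $CL[|S||A|l+(|S||A|+B^k)(1+\Delta^{-2})]$, where $B\le C|A|\log(2|A|)$.

Take $k=\lfloor\log|S|/\log B\rfloor$. Then $B^k\le|S|$, and $\rho^{2k}\le\rho^{-2}|S|^{-\alpha}$ for large enough $C'$. Let $l\ge0$ be the smallest integer that makes the right side of \eqref{eq:betaerr} at most $\epsilon$. Then $l\le l_\epsilon+C$ and
\[
\Delta^{-2}\le1+C\epsilon^{-2}\big(1+|S|^{-\alpha}(1-\gamma)^{-2}\big).
\]
Substitution proves \eqref{eq:beta}.
\end{proof}

\section{Proof of Theorem~\ref{thm:kappa}}

We replace the recursive calls by evaluations on random subsets of $S$ that are shared by all state-action pairs. The use of shared random grids under a density bound goes back to Rust \cite{Rust}. Here the densities are unknown, and the subsets shrink with the increments.

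\begin{proof}
Use the standard schedule. Let $k\ge1$ be minimal with $2^{-k}\le(1-\gamma)\tau$, and let $l$ be minimal with $\Delta=2^{1-l}\tau\le\epsilon/39$. Put $T=kJ$ and $L=\log(8|S||A|(l+T+1)/\delta)$. Keep the stored epochs and the last batch of Algorithm~\ref{alg}. Condition on a $\Delta$-accurate anchor $u^\circ$, and use the notation of Section~\ref{sec:rec}, with $\underline d=d_{T-1}$.

\paragraph{Construction.}
For a sufficiently large universal constant $C_1$ and $0\le i<T$, set
\begin{gather*}
N_i=36\eta^{-2}T^2L\,d_i^2/\underline d^2,\qquad p_i(s)=\min\{1,\,N_i(\mu(s)+\kappa/|S|)\},\\
V=(H+\Delta)^2+T^2d_0^2+|S|\underline d^2/\kappa,\qquad n_i=\ceil{C_1LV/d_i^2}.
\end{gather*}
We first define the process at all states, and explain below which values must be computed. At step $i$, let $\phi_i=\gamma u^\circ+\sum_{j<i}\omega_{ij}\tilde f_j$, and let $\widehat P^i_{s,a}[\phi_i]$ be its average over $n_i$ fresh samples. Define
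\[
f_i(s)=\clip_{d_i}\Big(\max_a\Big\{r(s,a)-u^\circ(s)-(1-\gamma)b_{\ell(i)}+\widehat P^i_{s,a}[\phi_i]-\sum_{j<i}f_j(s)\Big\}\Big).
\]
Then draw $U_i\subseteq S$ by including each $s$ independently with probability $p_i(s)$, and set $\tilde f_i=f_i\mathbf 1_{U_i}/p_i$. Each epoch uses $\hat x=x_J(s_0)$.

\paragraph{Error from the subsets.}
Condition on the process before $U_j$ is drawn, and let $\psi$ be $f_j$ or $|f_j|$. The difference $P_{s,a}[\psi\mathbf 1_{U_j}/p_j]-P_{s,a}[\psi]$ is a sum of independent centered terms indexed by $s'$. Terms with $p_j(s')=1$ vanish. For the others, $P_{s,a}(s')/p_j(s')\le1/N_j$. The terms are therefore bounded by $d_j/N_j$ and have total variance at most $d_j^2/N_j$. By Bernstein's inequality, except with probability $2e^{-L}$, the difference is at most
\[
3d_j\sqrt{L/N_j}=\eta\underline d/(2T)
\]
in absolute value. When these bounds hold for all $j<i$, we have $P_{s,a}[|\tilde f_j|]\le2d_j$ and
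\begin{equation}\label{eq:subset}
\Big|P_{s,a}[\phi_i]-\gamma P_{s,a}[u^\circ]-\sum_{j<i}\omega_{ij}P_{s,a}[f_j]\Big|\le\eta d_i/2.
\end{equation}

\paragraph{Error from the transition samples.}
Condition on the process before step $i$, and suppose that the preceding bounds hold. Since $1/p_j\le1+|S|/(\kappa N_j)$, we have $d_j\|\tilde f_j\|_\infty\le V/T^2$. It follows that $P_{s,a}[\tilde f_j^2]\le2V/T^2$. By Minkowski's inequality, the standard deviation of $\phi_i$ under $P_{s,a}$ is at most $3\sqrt V$. Since $d_i\le d_j\le\sqrt V$ for $j\le i$, we also have $\spn{\phi_i}\le3V/d_i$. Except with probability $2e^{-L}$, Bernstein's inequality gives
\[
|(\widehat P^i_{s,a}-P_{s,a})[\phi_i]|\le d_i\big(\sqrt{18/C_1}+2/C_1\big)\le\eta d_i/2.
\]
Together with \eqref{eq:subset} and \eqref{eq:Yglobal}, this verifies Lemma~\ref{lem:epoch}(b) with $z=0$. Conditions (a) and (c) are immediate. The derivations of \eqref{eq:rec} and \eqref{eq:error} now apply and give $\ninf{\hat q-q^*}\le39\Delta\le\epsilon$.

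\paragraph{Sampling cost.}
The values $f_0(s),\dots,f_j(s)$ depend on other states only through the stored functions $\phi_i$ and scalars $b_\ell$. At step $j$, it suffices to compute them for $s\in U_j\cup\{s_0\}$, reusing values that were computed earlier. The batches indexed by $(i,s,a)$ are independent, so drawing a batch only when it is first needed does not change the law of the process.

We have $\E|U_j|\le2\kappa N_j$, $\kappa\ge1$ and $N_j\ge L$. A Chernoff bound gives $|U_j|\le6\kappa N_j$ except with probability $e^{-L}$. The algorithm stops if this fails. All the failure probabilities, including those of the stored epochs and the last batch, sum to at most $|S||A|(6l+7T+2)e^{-L}\le\delta$.

Since $n_i\le n_j$ for $i\le j$, the new epochs use at most
\[
\sum_{j<T}7\kappa N_j\,|A|\,Tn_j\le C\kappa|A|T^4L^2\,V/\underline d^2
\]
samples. By \eqref{eq:standard} and the choices of $l$ and $k$, we have $T\le41k\tau$, $Td_0\le Ck$, $H+\Delta\le2\tau$ and $\underline d\ge c(1-\gamma)\epsilon$. Therefore
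\[
\frac V{\underline d^2}\le\frac{C(\tau^2+k^2)}{(1-\gamma)^2\epsilon^2}+\frac{|S|}\kappa.
\]
Adding the $\widetilde O(|S||A|\tau^2(1+H/\epsilon^2))$ samples of the stored epochs and the last batch completes the proof.
\end{proof}

\end{document}
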